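# Green Lists Attain the Optimal Exponent up to Constants: Model-Agnostic Watermarking of Arbitrary Language Models at a Fixed Erasure Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distortion-free watermarks that survive the independent erasure of each token with probability $\delta$, and whose detector does not know the language model. By the latter we mean that one detector must serve every copy of the model obtained by permuting the positions and renaming the tokens at each position. For every distribution on texts of length $n$ over $q$ tokens, we bound the best Type I exponent $\ln(1/\alpha)$ from both sides by the evidence that an additive random score can collect. Apart from slack in the Type II error, the bounds differ by a factor $O(\delta^{-4})$, independent of $n$, $q$ and the model.

As a consequence, one fixed green-list detector competes with all such watermarks on all models. If any of them has errors $(\alpha,\beta)$, this detector has errors at most $(nq)^{O(1)}e^{-L}$ and $2\beta+5e^{-L/\ln q}$, where $L=c\,\theta^2\delta^4\ln(1/\alpha)$, even if each token survives only with probability $\theta$. When only the token names are hidden, the optimal exponent is governed by a combinatorial dimension, which for binary texts is the VC dimension. The guarantees concern a single text and random edits, and the sampler is not computationally efficient.

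| Results | Models | Competing watermarks | Edits |
|---|---|---|---|
| Anonymous, token rates | i.i.d. tokens | all | none |
| Lattimore (2026) | i.i.d. next-token laws | token-by-token, agnostic | none |
| This work | arbitrary | all that are agnostic to relabeling | random erasures |

Table 1: **Scope of the nearly matching upper and lower bounds.**

## 1 Introduction

A statistical watermark couples the output $X$ of a language model $\rho$ with a secret key. The detector then tests whether a given text is independent of that key (Aaronson, 2022; Kirchenbauer et al., 2023). The watermark is *distortion-free* if $X$ still has law $\rho$. Its Type I error $\alpha$ is the largest probability of flagging a fixed text, and its Type II error $\beta$ is the probability of missing the watermark.

The SEAL paper (Anonymous), following Huang et al. (2023), treats the key as a random rejection region and finds the optimal errors. Its optimal model-agnostic region is an unstructured random set of texts, which a single edit defeats. Its theory of robustness assumes that the detector knows $\rho$, and it leaves open the lower bound on the number of tokens for dependent tokens. Practical watermarks face unknown models, edits and dependence together. This raises the first question:

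> *Q1: What is the best Type I exponent of a robust, model-agnostic watermark on an arbitrary model?*

Many detectors just add up one random score per token. A general detector could use hashes of long contexts, error-correcting codes, or any other function of the text. Hence:

> *Q2: How much can a general key gain over an additive one?*

The best key could also depend on the structure of the model, so we ask:

> *Q3: Is there one detector that is nearly optimal for all models?*

We answer these questions for random erasures. We require a detector to work for all *relabelings* of the model, and otherwise allow it to be tailored to the model. Our contributions are the following.

1. First, we characterize the optimal exponent for every $\rho$, up to a factor that depends only on the erasure rate and up to slack in $\beta$. If the detector may know the positions but not the token names, the answer is an explicit dimension.
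2. Second, we show that additive keys attain this exponent. So any watermark in this class that survives 1% erasures can be replaced by a green list that survives 99% erasures. The cost is a constant factor in the exponent and the same slack in $\beta$.
3. Finally, we give one key distribution and one closed-form test statistic that achieve this for all models at once, at an additive cost $O(\ln(nq))$ in the exponent. Here the competitors know neither positions nor token names.

### 1.1 Related works

The closest result is by Lattimore (2026). He proves that Gumbel watermarking with a refined detector is nearly optimal in a problem-dependent sense, and he also expresses ignorance of the model by permutation symmetry. His lower bound assumes i.i.d. next-token distributions and a sampler that uses a fresh key for each token. We remove both restrictions, at the price of requiring robustness. Li et al. (2024a;b) optimize detectors for given samplers, including under edits. Tsur et al. (2025) optimize token-level couplings. He et al. (2026) study sequence-level limits under fixed and optimized common randomness.

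Watermarking with an unknown model is a form of coding with state known to the encoder (Gelfand & Pinsker, 1980; Heegard & El Gamal, 1983; Moulin & O'Sullivan, 2003). Guo et al. (2026) obtain such a capacity formula for language models with i.i.d. states, and note an information-spectrum extension to states with memory. Our converse borrows the Gelfand–Pinsker device of exchanging outputs for states. The new step is to charge each exchange to an additive score, without any product structure on the model.

Competing against a procedure that knows the distribution up to relabeling is an idea from distribution estimation (Orlitsky & Suresh, 2015). Pseudorandom codes (Christ & Gunn, 2024) give robust watermarks that stay undetectable over many queries. We do not attempt that stronger guarantee.

## 2 Theoretical Results

Formal statements are in Appendices B and C, and proofs are in Appendix D.

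Texts lie in $\Omega=\Sigma^n$ with $|\Sigma|=q\ge2$. Let $G_0$ be the group that renames the tokens separately at each position. Let $G_1$ be the larger group that also permutes the positions. For $k\in\{0,1\}$, a watermark *under $G_k$* is one detector that serves $\sigma\rho$ for every $\sigma\in G_k$.

**The optimal exponent.** A *$k$-table* is an array $w=(w_{ia})_{i\in[n],a\in\Sigma}$ of independent symmetric real random variables. If $k=0$, the law of $w_{ia}$ depends only on $i$. If $k=1$, all entries have the same law. For a text $x$ and a nonempty $U\subset\Omega$, put

$$w(x)=\sum_i w_{i,x_i},\qquad W(U,w)=\mathbb E\max_{x\in U}w(x),\qquad v(w)=\sum_i\mathbb E(\cosh w_{ia}-1).$$

The cost $v(w)$ does not depend on $a$, and we require it to be finite. Define

$$A_k(U)=\sup_{k\text{-tables }w}\{W(U,w)-v(w)\},\qquad A_k(\rho,\beta)=\min_{U:\ \rho(U)>\beta}A_k(U).$$

Thus $A_k(U)$ is the evidence that an additive key collects when the sampler may choose any text in $U$.

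**Theorem 2.1** (Informal statement of Theorem C.2). *Let $\beta<1/3$. Every distortion-free watermark of $\rho$ under $G_k$ with errors $(\alpha,\beta)$ at erasure rate $\delta$ satisfies*

$$\ln(1/\alpha)\lesssim\delta^{-3-k}A_k(\rho,3\beta)+\ln(2/\beta).$$

*Conversely, if each token survives independently with probability $\theta$, a weighted green list attains an exponent $L\asymp\theta^2A_k(\rho,\beta)$ with Type II error at most $\beta+3e^{-L/\ln q}$.*

The upper bound is the main result. It places no restriction on the key, the sampler or the dependence between tokens. It follows from a maximal form of Shearer's inequality (Theorem C.1). Erasures are essential: under $G_1$ the factor must grow at least as $1/\delta$ (Example C.6).

**Dimension in place of entropy.** Write $U_T$ for the projection of $U$ onto the positions in $T$, and set

$$\dim(U)=\max\{\ln|U_T|:\ T\subset[n],\ |U_T|\ge2^{|T|}\}.$$

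For $q=2$ this is $\ln 2$ times the VC dimension. For larger $q$ it is a relative of the exponential dimension of Brukhim et al. (2022).

**Theorem 2.2** (Informal statement of Theorem C.5). *$A_0(U)\asymp\dim(U)$, with absolute constants.*

For example, a binary Hamming ball of radius $r\le n/2$ has log-cardinality of order $r\ln(n/r)$, but its dimension is $r\ln2$. The factor $\ln(n/r)$ is therefore lost at any fixed erasure rate.

## 3 From Theory to a Watermark

### 3.1 Methods

**Tiered green lists.** For each position $i$ and token $a$, the key holds a uniform sign $\varepsilon_{ia}$ (green or red) and a tier $\ell_{ia}\ge1$ with $\mathbb P(\ell_{ia}=\ell)=2^{-\ell}$. All of these are independent. Let $J=\lceil\log_2(6nq^2)\rceil$. A *tier table* is a table of the form $w_{ia}=\varepsilon_{ia}\lambda_{i,\ell_{ia}}$, with deterministic weights $\lambda_{i\ell}\ge0$ that vanish for $\ell>J$.

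**Coupling construction.** Lemma D.3 assigns to each nonempty set $U$ a tier table and a rule $x_U$ that maps the key to a high-scoring text in $U$. Start from $\rho_0=\rho$ and repeat the following while $\rho_m\ne0$:

1. Let $U_m=\operatorname{supp}\rho_m$, and let $\nu_m$ be the law of $x_{U_m}(\text{key})$.
2. Let $t_m$ be the largest number with $t_m\nu_m\le\rho_m$, and set $\rho_{m+1}=\rho_m-t_m\nu_m$.

The supports shrink strictly, so the process stops with $\rho=\sum_mt_m\nu_m$. The sampler draws $m$ with probability $t_m$, independently of the key, and outputs $x_{U_m}(\text{key})$. The output has law exactly $\rho$.

**Detection rule.** Let $N_\ell(y)$ be the number of green tokens of $y$ in tier $\ell$, minus the number of red ones. With $\mu_\ell=n2^{-\ell}$, the statistic is

$$\Lambda(y)=\sum_{\ell=1}^J\ \sup_{\lambda\ge0}\ \{\lambda N_\ell(y)-\mu_\ell(\cosh\lambda-1)\}.\tag{1}$$

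Each supremum is attained at $\lambda=\operatorname{arsinh}\big((N_\ell(y))_+/\mu_\ell\big)$.

### 3.2 Theoretical Guarantees

**Theorem 3.1** (Informal statement of Theorem C.4). *Suppose that some distortion-free watermark of $\rho$ under $G_1$ has errors $(\alpha,\beta)$ at erasure rate $\delta$. Let each token survive independently with probability $\theta$, and put $L=c\,\theta^2\delta^4\ln(1/\alpha)$. Then the test $\Lambda\ge2L$ has errors at most $(nq)^{O(1)}e^{-L}$ and $2\beta+5e^{-L/\ln q}$.*

The key and the statistic depend only on $n$ and $q$. The sampler depends on $\rho$, but not on $\alpha,\beta,\delta$ or $\theta$.

## 4 Discussions

At a fixed erasure rate, more elaborate keys can improve the exponent of a relabeling-agnostic watermark by at most a constant factor, up to the stated slack in $\beta$. A larger gain requires information that breaks the symmetry. SEAL's proposal model is one source of such information. Example C.6 shows that knowing where the entropy lies can already change the rate from $h^2$ to $h$ per token.

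**Limitations.** The sampler optimizes over whole texts, and we do not claim that a left-to-right sampler can match it. Distortion-freeness holds for one text per key. The construction tolerates random erasures and key-independent overwriting, but we do not treat insertions, deletions or targeted edits. The absolute constants are large. Under $G_1$, the optimal power of $1/\delta$ lies between 1 and 4 and remains open.

## A Notations

The letters $c,C$ denote positive absolute constants, and $\operatorname{avg}$ is the uniform average over $\Sigma$. Let $\Omega_*=(\Sigma\cup\{*\})^n$. The text $x^S\in\Omega_*$ agrees with $x$ on $S$ and equals $*$ elsewhere. Erased positions contribute zero to all scores. We also identify $x\in\Omega$ with the set of pairs $\{(i,x_i)\}$.

Every table satisfies, for $y\in\Omega_*$ and $0\le t\le1$,

$$\mathbb Ee^{\pm w(y)}\le e^{v(w)},\qquad v(tw)\le t^2v(w),\qquad\sum_i\mathbb Ew_{ia}^2\le2v(w).\tag{2}$$

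In particular $0\le A_k(U)\le\ln|U|$.

We use the following standard results. In (F2) and (F3), $U$ is a finite family of finite sets and the $\varepsilon_e$ are independent uniform signs (see Ledoux & Talagrand, 1991).

- **(F1) Donsker–Varadhan.** $\mathbb E_QH\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^H$.
- **(F2) Contraction and symmetrization.** The quantity $\mathbb E\max_{x\in U}\sum_{e\in x}\varepsilon_ea_e$ is nondecreasing in each $|a_e|$. For independent $\xi_e$, we have $\mathbb E\max_x\sum_{e\in x}(\xi_e-\mathbb E\xi_e)\le2\,\mathbb E\max_x\sum_{e\in x}\varepsilon_e\xi_e$.
- **(F3) Dudley.** $\mathbb E\max_x\sum_{e\in x}\varepsilon_ea_e\le C\int_0^\infty\sqrt{\ln M(r)}\,dr$. Here $M(r)$ is the largest size of a subset of $U$ with pairwise distances at least $r$ in the metric $(\sum_{e\in x\triangle x'}a_e^2)^{1/2}$.
- **(F4) Pajor (1985).** A finite set family shatters at least as many sets as it has members.
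- **(F5) Klein & Rio (2005), Theorem 1.2.** Let $Z=\max_x\sum_if_{x,i}(\xi_i)$, a maximum over a finite set. Suppose the $\xi_i$ are independent, and each $f_{x,i}(\xi_i)$ is centered and bounded by $B$ in absolute value. Let $V$ be the largest variance of the sums. Then $\mathbb P(Z\le\mathbb EZ-r)\le\exp\big(-r^2/(2V+4B\,\mathbb EZ+2Br)\big)$.

## B Robust Watermarking as a Hypothesis Testing Problem

An element of $G_1$ is a tuple $\sigma=(\sigma_j)_{j\in[n]}$ with $\sigma_j=(\pi_j,\tau_j)$. Here $(\pi_j)$ is a permutation of $[n]$, and each $\tau_j$ is a permutation of $\Sigma$, extended to fix $*$. The action is $(\sigma x)_j=\tau_j(x_{\pi_j})$. The subgroup $G_0$ is given by $\pi_j=j$.

**Problem B.1** (Robust agnostic watermarking). A *detector of level $\alpha$* is a law $\eta$ on regions $R\subset\Omega_*$ such that $\mathbb P(y\in R)\le\alpha$ for every $y\in\Omega_*$. Let $\delta\in(0,1)$. The detector is an *$(\alpha,\beta,\delta)$-watermark of $\rho$ under $G_k$* if, for every $\sigma\in G_k$, some coupling $(X,R)$ of $\sigma\rho$ and $\eta$ satisfies

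$$\mathbb P(X^S\notin R)\le\beta.$$

Here $S$ is independent of $(X,R)$ and contains each position independently with probability $1-\delta$.

**Remark B.2** (Scope of the converse). *The class of all models is closed under $G_1$, and so is each min-entropy class $\{\rho:\max_x\rho(x)\le\kappa\}$. So robust watermarks that are agnostic over these classes fall under Problem B.1. So do watermarks that survive random deletions, or the refilling of erased positions by a fixed randomized procedure, because the detector can apply that procedure itself.*

**Definition B.3** (Overwriting). A *$\theta$-overwriting* of $X$, for $\theta\in(0,1]$, is the text $Y$ that equals $X$ on $S$ and $z$ elsewhere. The set $S$ contains each position independently with probability $\theta$. The text $z\in\Omega_*$ is arbitrary, provided that $(S,z)$ is independent of $X$ and of all randomness of the watermark. Erasure at rate $1-\theta$ is a special case.

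## C Statistical Limits under Erasures

Throughout, $k\in\{0,1\}$, the model $\rho$ is any law on $\Omega$, and $U\subset\Omega$ is nonempty.

**Theorem C.1** (Maximal Shearer inequality). *Let $\sigma$ be uniform on $G_k$, let $Z_0$ be uniform on $\Omega$, and let $S$ be as in Problem B.1 and independent of both. For every $f:\Omega_*\to(0,\infty)$,*

$$\mathbb E_\sigma\max_{x\in U}\exp\Big(\mathbb E_S\ln f\big((\sigma x)^S\big)\Big)\le\exp\big(C\delta^{-3-k}A_k(U)\big)\cdot\mathbb Ef(Z_0^S).$$

For a singleton $U$ this follows from Jensen's inequality, and is a weak form of the functional version of Shearer's inequality (Chung et al., 1986). A union bound would give the factor $|U|$.

**Theorem C.2.** *Let $\beta\in(0,1)$.*

*(a) If $\rho$ has an $(\alpha,\beta,\delta)$-watermark under $G_k$, then every $U$ satisfies*

$$\rho(U)\le2\beta+2\sqrt\alpha\,\exp\big(C\delta^{-3-k}A_k(U)\big).\tag{3}$$

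*In particular, if $\beta<1/3$, then $\ln(1/\alpha)\le2C\delta^{-3-k}A_k(\rho,3\beta)+2\ln(2/\beta)$.*

*(b) Let $\theta\in(0,1]$ and $L=c_0\theta^2A_k(\rho,\beta)$, with $c_0$ from Lemma D.3. There is a detector of level $e^{-L}$ whose region is $\{y:w(y)-v(w)\ge L\}$ for a tier table $w$ with randomly chosen weights. For each $\sigma\in G_k$, it has a coupling with $\sigma\rho$ whose Type II error under every $\theta$-overwriting is at most $\beta+3e^{-L/\ln q}$.*

**Corollary C.3** (Robustness amplification). *Suppose that $\rho$ has an $(\alpha,\beta,\delta)$-watermark under $G_k$. Then for every $\delta'\in(0,1)$ it has an $(e^{-L},\,2\beta+5e^{-L/\ln q},\,\delta')$-watermark under $G_k$, where $L=c(1-\delta')^2\delta^{3+k}\ln(1/\alpha)$.*

**Theorem C.4** (Universal detector). *Use the key and sampler of Section 3.1 with $k=1$. Suppose that $\rho$ has an $(\alpha,\beta,\delta)$-watermark under $G_1$. Let $\theta\in(0,1]$ and $L=c\,\theta^2\delta^4\ln(1/\alpha)$. Then the region $\{\Lambda\ge2L\}$ has level $e^{3J/2-L}$, and its Type II error under every $\theta$-overwriting is at most $2\beta+5e^{-L/\ln q}$.*

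**Theorem C.5.** *$c\dim(U)\le A_0(U)\le C\dim(U)$.*

**Example C.6** (Hidden entropy). Let $q=2$, and let $\rho$ be uniform on a subcube $U$ with $hn$ free positions. This is the memory with defects of Heegard & El Gamal (1983). A 1-table whose entries have variance $s^2$ satisfies $W(U,w)\le hns/\sqrt2$ and $v(w)\ge ns^2/2$. Hence $A_1(U)\le h^2n/4$.

By (3), at fixed $\beta<1/2$ and $\delta$, every watermark under $G_1$ has exponent $O(h^2n+1)$. A detector that knows the free positions reaches exponent $\Omega(hn)$ for large $hn$, by prescribing their values in the key.

Now take $h=4\delta$. Put each text in a secret codebook independently with probability $2^{-3\delta n}$. Output a uniform codeword of the relabeled subcube, or a uniform point of it if it has none. By symmetry this is distortion-free. Flag $y$ if it has at most $2\delta n$ erasures and is consistent with a codeword. The level is $2^{-\delta n}$, and the Type II error tends to zero as $n\to\infty$. Since $A_1(U)\le4\delta^2n$, the factor $\delta^{-4}$ in Theorem C.2 cannot be replaced by $o(1/\delta)$.

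## D Proofs

### D.1 Proof of Theorem C.1

*Proof.* Write $A=A_k(U)$, and let $P$ be the uniform law on $G_k$. Let $M(\sigma)$ be the maximum in the statement, attained at $X(\sigma)\in U$. Let $Q$ have density $M/\mathbb E_PM$ with respect to $P$, and put $Z=\sigma X(\sigma)$. For disjoint $S,T\subset[n]$, define

$$D(S,T)=\mathrm{KL}\big(Q_{(Z_S,\sigma_T)}\,\big\|\,\mathrm{Unif}(\Sigma^S)\otimes P_{\sigma_T}\big).$$

Let $\Phi(s,t)=\mathbb ED(S,T)$, where each position independently joins $S$ with probability $s$, joins $T$ with probability $t$, and otherwise joins neither. This is a polynomial in $(s,t)$.

By (F1) and Jensen's inequality,

$$\ln\mathbb E_PM=\mathbb E_Q\mathbb E_S\ln f(Z^S)-\mathrm{KL}(Q\|P)\le\Phi(1-\delta,0)+\ln\mathbb Ef(Z_0^S)-\mathrm{KL}(Q\|P).$$

It therefore suffices to prove

$$\Phi(1-\delta,0)\le\mathrm{KL}(Q\|P)+C\delta^{-3-k}A.\tag{4}$$

**Exchanging tokens for labels.** Fix disjoint $S,T,B$ and $0<\kappa\le1/2$. Given the value $o$ of $(Z_S,\sigma_T)$, set $r_j(a)=q\,Q(Z_j=a\mid o)$ for $j\in B$. By the chain rule,

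$$\mathbb E_Q\ln r_j(Z_j)=D(S\cup\{j\},T)-D(S,T),$$

$$\mathbb E_Q\,\mathrm{KL}(Q_{\sigma_B\mid o}\,\|\,P_{\sigma_B\mid\sigma_T})=D(S,T\cup B)-D(S,T).$$

Conditionally on $o$, apply (F1) to the following function of $\sigma_B$:

$$H=(1-\kappa)\max_{x\in U}\sum_{j\in B}\ln r_j((\sigma x)_j)\ \ge\ (1-\kappa)\sum_{j\in B}\ln r_j(Z_j).$$

Bound its exponential moment by Lemma D.2 and average over $o$. With $N$ as in that lemma, this gives

$$(1-\kappa)\sum_{j\in B}\big[D(S\cup\{j\},T)-D(S,T)\big]\le D(S,T\cup B)-D(S,T)+CNA/\kappa.\tag{5}$$

For empty $B$ the inequality is trivial.

Now let $\epsilon=1-s-t>0$, $b=\epsilon^2/10$ and $\kappa=\epsilon/2$. Let each position independently join $S$, $T$ or $B$ with probabilities $s,t,b$. Differentiating the product weights gives

$$\partial_s\Phi(s,t)=\sum_j\mathbb E\big[D(S\cup\{j\},T)-D(S,T)\ \big|\ j\notin S\cup T\big].$$

So the sum in (5) has mean $b\,\partial_s\Phi$.

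If $k=1$, then $N=n/(1+\mathrm{Bin}(n,1-t-b))$, so $\mathbb EN\le1/(1-t-b)\le2/\epsilon$. If $k=0$, then $N=1$. In both cases, for an absolute constant $C_1$,

$$(1-\epsilon/2)\,b\,\partial_s\Phi(s,t)\le\Phi(s,t+b)-\Phi(s,t)+C_1A\,\epsilon^{-1-k}.\tag{6}$$

**A maximum principle.** Put $p=3+k$, fix any $K>10C_1A$, and define

$$\psi(s,t)=Ke^{9s}(1-s-t)^{-p}.$$

We claim that $\Phi-\psi\le\mathrm{KL}(Q\|P)$ on the triangle $\{s,t\ge0,\ s+t<1\}$.

Suppose not. Since $\Phi$ is bounded and $\psi\to\infty$ as $s+t\to1$, the function $\Phi-\psi$ attains its maximum at some point $(s,t)$ of the triangle. Data processing gives $\Phi(0,t)\le\mathrm{KL}(Q\|P)$, so $s>0$. Hence $\partial_s\Phi=\partial_s\psi$ at this point, and

$$\Phi(s,t+b)-\Phi(s,t)\le\psi(s,t+b)-\psi(s,t).$$

So (6) holds at $(s,t)$ with $\psi$ in place of $\Phi$. Its left side is then

$$(1-\epsilon/2)\,b\psi\,(9+p/\epsilon)\ge b\psi\,(p/\epsilon+2.5).$$

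For $0\le x\le1/10$ and $p\le4$ we have $(1-x)^{-p}\le1+px+13x^2$. Taking $x=b/\epsilon$ gives

$$\psi(s,t+b)-\psi(s,t)\le b\psi\,(p/\epsilon+1.3).$$

It follows that $b\psi\le C_1A\epsilon^{-1-k}$. But $b\psi\ge K\epsilon^{-1-k}/10$, which contradicts the choice of $K$.

Evaluating the claim at $(1-\delta,0)$ and letting $K\downarrow10C_1A$ proves (4). □

#### D.1.1 Supporting lemmata

The first lemma replaces one multiplicative factor by an additive score. The logarithm of an expectation becomes a plain expectation, and this is what allows the lemma to be iterated.

**Lemma D.1.** *Let $\varphi:\Sigma\to(0,\infty)$ have average 1, and put $d=\operatorname{avg}(\sqrt\varphi-1)^2$. There is a random variable $Y\ge0$, whose law depends only on $\varphi$, with the following two properties.*

*(i) $\mathbb E(\cosh tY-1)\le48t^2d$ for $0\le t\le1/2$.*

*(ii) Let $I\in[n]$ be random with $\mathbb P(I=i)\le p_i\le1$, and let $\tau$ be an independent uniform permutation of $\Sigma$. Put $w_{ia}=28\,\varepsilon_{ia}\zeta_{ia}Y_{ia}$, where the signs $\varepsilon_{ia}$, the variables $\zeta_{ia}\sim\mathrm{Bernoulli}(p_i)$ and the copies $Y_{ia}$ of $Y$ are all independent. Then for every $g:U\to\mathbb R$,*

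$$\ln\mathbb E\max_{x\in U}e^{g(x)}\varphi(\tau(x_I))\le\mathbb E\max_{x\in U}\{g(x)+w(x)\}.\tag{7}$$

*Proof.* For $z>0$, put $\Delta(z)=\min(|z-1|,1)$. Let

$$m=\operatorname{avg}\big[(\varphi-2)_++2\cdot\mathbb 1(\varphi<1/2)\big].$$

Pointwise comparison with $(\sqrt z-1)^2$ gives $\operatorname{avg}\Delta(\varphi)^2\le6d$ and $m\le24d$. Also $m\le3$.

Let $a$ be uniform on $\Sigma$, and let $Y'\ge0$ satisfy $\mathbb P(Y'>u)=(m/3)e^{-u}$ for $u\ge0$. Define $Y=\max\{3\Delta(\varphi(a)),Y'\}$. Then

$$\mathbb E(\cosh(Y/2)-1)\le(\cosh1.5-1)\,6d+m/9\le12d.$$

Property (i) follows from the power series of $\cosh$.

For (ii), normalize so that $\max g=g(x^*)=0$. Let $\mathcal J$ be the set of pairs $(i,a)$ with $a\ne x_i^*$ that occur in some text of $U$. If $\mathcal J$ is empty, both sides of (7) vanish. Otherwise, for $(i,a)\in\mathcal J$ let

$$\gamma_{ia}=-\max\{g(x):x\in U,\ x_i=a\}\ge0,$$

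attained at $x^{ia}$. Define

$$\mathcal I=\int_0^\infty\min\Big\{1,\sum_{(i,a)\in\mathcal J}p_i\,\mathbb P(Y>\gamma_{ia}+u)\Big\}\,du.$$

We show that $7\mathcal I$ lies between the two sides of (7).

*Left side.* For $\gamma\ge0$ and $z,z'>0$,

$$e^{-\gamma}z-z'\le2(3\Delta(z)-\gamma)_++2(3\Delta(z')-\gamma)_++e^{-\gamma}\big[(z-2)_++2\cdot\mathbb 1(z'<1/2)\big].\tag{8}$$

To check this, write $e^{-\gamma}z=y+e^{-\gamma}(z-2)_+$ with $y=e^{-\gamma}\min(z,2)$. If $z'<1/2$, use $y\le2e^{-\gamma}$. Otherwise $z'\ge e^{-2\Delta(z')}$ and $y\le\min\{2,e^{\Delta(z)-\gamma}\}$, so

$$y-z'\le y\,(\ln(y/z'))_+\le2\,(\Delta(z)+2\Delta(z')-\gamma)_+.$$

This gives (8).

Condition on $I=i$. The maximum on the left of (7) is the larger of $z'=\varphi(\tau(x_i^*))$ and $\max_ae^{-\gamma_{ia}}z_a$. Here $z_a=\varphi(\tau(a))$, and $a$ ranges over the tokens with $(i,a)\in\mathcal J$. The variables $z'$ and $z_a$ have the same law, with mean 1. Looking at the $a$ with the smallest $\gamma_{ia}$ shows that

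$$\mathbb E\max_a(3\Delta(z')-\gamma_{ia})_+\le\mathbb E\max_a(3\Delta(z_a)-\gamma_{ia})_+.$$

So by (8), the conditional expectation of the maximum is at most

$$1+4\,\mathbb E\max_a(3\Delta(z_a)-\gamma_{ia})_++m\sum_ae^{-\gamma_{ia}}.$$

Write the middle term as a tail integral, apply a union bound, and average over $I$. The result is at most $1+4\mathcal I+3\chi$, where $\chi=(m/3)\sum_{\mathcal J}p_ie^{-\gamma_{ia}}$. Since $Y\ge Y'$,

$$\ln(1+\chi)=\int_0^\infty\frac{\chi e^{-u}}{1+\chi e^{-u}}\,du\le\int_0^\infty\min\{1,\chi e^{-u}\}\,du\le\mathcal I.$$

Hence the left side of (7) is at most $4\mathcal I+3\ln(1+\chi)\le7\mathcal I$.

*Right side.* Condition on all magnitudes $|w_{ia}|$, and let $(i,a)\in\mathcal J$ maximize $|w_{ia}|-\gamma_{ia}$. Choose the text $x^{ia}$ if this value is positive and $\varepsilon_{ia}=+1$. Otherwise choose $x^*$, which does not contain $(i,a)$. All other signs are independent of this choice and contribute zero on average. Therefore

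$$\mathbb E\max_x\{g(x)+w(x)\}\ge\tfrac12\,\mathbb E\max_{\mathcal J}(|w_{ia}|-\gamma_{ia})_+\ge14\,\mathbb E\max_{\mathcal J}(\zeta_{ia}Y_{ia}-\gamma_{ia})_+\ge7\mathcal I.$$

The last step uses that independent events whose probabilities sum to $u$ have a union of probability at least $1-e^{-u}\ge\frac12\min(1,u)$. □

**Lemma D.2.** *Let $T,B$ be disjoint with $B\ne\emptyset$. Let $r_j:\Sigma\to[0,\infty)$ have average 1 for each $j\in B$, and let $0<\kappa\le1/2$. Put $N=1$ if $k=0$, and $N=n/(n-|T|-|B|+1)$ if $k=1$. Then*

$$\ln\mathbb E_P\Big[\max_{x\in U}\prod_{j\in B}r_j((\sigma x)_j)^{1-\kappa}\ \Big|\ \sigma_T\Big]\le CNA_k(U)/\kappa.$$

*Proof.* By continuity we may assume $r_j>0$. Write $r_j^{1-\kappa}=a_j\varphi_j$ with $\operatorname{avg}\varphi_j=1$, and let $d_j=\operatorname{avg}(\sqrt{\varphi_j}-1)^2\le2$. Put $u=1/(1-\kappa)$. Jensen's inequality under the density $\varphi_j$ gives

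$$a_j^{-u}=\operatorname{avg}\varphi_j^{\,u}\ge(\operatorname{avg}\sqrt{\varphi_j})^{-2(u-1)}=(1-d_j/2)^{-2(u-1)}\ge e^{(u-1)d_j}.$$

Thus

$$a_j\le e^{-\kappa d_j}.\tag{9}$$

Reveal the $\sigma_j$, $j\in B$, one at a time. Given the past, $\tau_j$ is uniform and independent of $\pi_j$. Also $\pi_j=i$ has conditional probability at most $p_i^{(j)}$, where $p_i^{(j)}=\mathbb 1(i=j)$ if $k=0$, and $p_i^{(j)}=N/n$ if $k=1$. These bounds do not depend on the past. Let $w^{(j)}$ be independent arrays given by Lemma D.1 for $\varphi_j$ and $p^{(j)}$. Their sum $w$ is a $k$-table.

We claim that, for every $g$,

$$\ln\mathbb E_P\Big[\max_xe^{g(x)}\prod_{j\in B}\varphi_j((\sigma x)_j)\ \Big|\ \sigma_T\Big]\le\mathbb E\max_x\{g(x)+w(x)\}.\tag{10}$$

Use induction on the number of unrevealed factors. Let $j$ be the first, and put $w'=w-w^{(j)}$. Apply the induction hypothesis conditionally on $\sigma_j$, with $g(x)+\ln\varphi_j((\sigma x)_j)$ in place of $g$. This bounds the left side of (10) by $\ln\mathbb E_{\sigma_j}\exp(\mathbb E_{w'}H)$, where

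$$H=\max_x\{g(x)+\ln\varphi_j((\sigma x)_j)+w'(x)\}.$$

The functional $H\mapsto\ln\mathbb E_{\sigma_j}e^H$ is convex, so this is at most $\mathbb E_{w'}\ln\mathbb E_{\sigma_j}e^H$. Applying (7) to $g+w'$ completes the induction.

It remains to bound $W(U,w)$. Let $C_2=48\cdot28^2$ and $t=\kappa/(2C_2N)$. By independence, symmetry and Lemma D.1(i),

$$\mathbb E\cosh(tw_{ia})\le\exp\Big(C_2t^2\sum_jp_i^{(j)}d_j\Big).$$

We have $N\ge1$, $\sum_jp_i^{(j)}\le N$ and $\sum_ip_i^{(j)}=N$. So the exponent is at most 1, and

$$v(tw)\le2C_2t^2N\sum_jd_j=t\kappa\sum_jd_j.$$

By the definition of $A_k$,

$$W(U,w)\le\frac{A_k(U)+v(tw)}t\le\frac{A_k(U)}t+\kappa\sum_jd_j.$$

Use (10) with $g=0$. By (9), the factors $a_j$ cancel the last sum. □

### D.2 Proof of Theorem C.2 and Corollary C.3

*Proof.* **Converse.** Call $x$ *good* for $R$ if $\mathbb P_S(x^S\in R)\ge1/2$. Under the coupling for $\sigma\rho$, Markov's inequality shows that $X$ is good with probability at least $1-2\beta$. Hence, for each $\sigma$,

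$$\mathbb P_{R\sim\eta}(\sigma U\text{ contains a good text})\ge\rho(U)-2\beta.\tag{11}$$

For fixed $R$, put $f=1+\mathbb 1_R/\alpha$. Every good text satisfies $\exp(\mathbb E_S\ln f(x^S))\ge\alpha^{-1/2}$. By Theorem C.1,

$$\mathbb P_\sigma(\sigma U\text{ contains a good text})\le\sqrt\alpha\,\exp\big(C\delta^{-3-k}A_k(U)\big)\,\mathbb Ef(Z_0^S).$$

The level condition implies that the last factor has mean at most 2 over $R\sim\eta$. Averaging over $R$ and comparing with (11) proves (3). The second claim of (a) follows by taking $\rho(U)>3\beta$.

**Achievability.** Run the sampler of Section 3.1. If $m_0$ is the first index with $\rho(U_{m_0})\le\beta$, then

$$\sum_{m\ge m_0}t_m=\rho_{m_0}(\Omega)\le\rho(U_{m_0})\le\beta.$$

So with probability at least $1-\beta$, the sampled index satisfies $A_k(U_m)\ge A_k(\rho,\beta)$.

Give $m$ to the detector as part of the key. Let $w$ be $\theta/256$ times the table of $U_m$, and set $R=\{y:w(y)-v(w)\ge L\}$. By (2) the level is $e^{-L}$. Lemma D.3 gives the Type II bound.

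The law of a $k$-table is invariant under $G_k$, so the law of $R$ is too. The class of $\theta$-overwritings is also invariant. Hence $(\sigma X,\sigma R)$ is the required coupling for $\sigma\rho$.

**The corollary.** Put $\beta_0=2\beta+2\alpha^{1/4}$. If $\beta_0<1$, then (3) gives

$$A_k(\rho,\beta_0)\ge\frac{\delta^{3+k}}{4C}\ln(1/\alpha).$$

Let $L=c\,\theta^2\delta^{3+k}\ln(1/\alpha)$. For small enough $c$,

$$\alpha^{1/4}\le e^{-L/\ln q},\qquad\text{and}\qquad c_0\theta^2A_k(\rho,\beta_0)\ge2L\ \text{ if }\beta_0<1.\tag{12}$$

If $\beta_0\ge1$, the claimed Type II bound is at least 1 and there is nothing to prove. Otherwise apply (b) with $\beta_0$ and $\theta=1-\delta'$. □

#### D.2.1 Supporting lemma

**Lemma D.3.** *There is an absolute constant $c_0>0$ with the following property. For each $U$ there are a tier $k$-table $w$ and a map $x_U$ from keys to $U$ such that, for every $\theta$ and every $\theta$-overwriting $Y$ of $x_U(\mathrm{key})$, with $u=\theta/256$,*

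$$\mathbb P\big(uw(Y)-v(uw)<c_0\theta^2A_k(U)\big)\le3\exp\big(-c_0\theta^2A_k(U)/\ln q\big).$$

*Proof.* Write $A=A_k(U)$. If $A<8$, the right side exceeds 1 for small $c_0$, and any choice works. Otherwise pick a table $w^0$ with $W(U,w^0)-v(w^0)\ge A/2$. Then $M=W(U,w^0)$ satisfies $M\ge\max\{4,A/2,v(w^0)\}$.

**Rounding to tiers.** Let $b=6\ln q>4$, and set to zero the entries of magnitude above $b$. Since $y/(\cosh y-1)$ is decreasing, this lowers $W$ by at most

$$\frac{q\,b\,v(w^0)}{\cosh b-1}\le M/2.$$

Represent the remaining magnitudes as $\phi_i(\xi_{ia})$, where $\phi_i:(0,1]\to[0,b]$ is nonincreasing and the $\xi_{ia}$ are independent uniforms. When $2^{-\ell}<\xi_{ia}\le2^{1-\ell}$, raise the magnitude to $\lambda_{i\ell}=\phi_i(2^{-\ell})$. By (F2), $W$ does not decrease. The cost $v$ at most doubles, because $\phi_i\ge\lambda_{i\ell}$ on $(2^{-\ell-1},2^{-\ell}]$.

Finally, delete the tiers above $J$. This lowers $W$ by at most $nqb2^{-J}\le1$. We obtain a tier $k$-table $w$ with

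$$|w_{ia}|\le b,\qquad W:=W(U,w)\ge M/4\ge A/8,\qquad v(w)\le8W.$$

**Selecting the text.** Let $t=1/(12b)$, and let $X=x_U(\mathrm{key})$ maximize

$$F(x)=\sum_i(w_{i,x_i}-tw_{i,x_i}^2)$$

over $U$. By (2) and (F2),

$$\mathbb E\max_x\sum_iw_{i,x_i}^2\le2v(w)+2bW\le6bW.$$

Hence $\mathbb EF(X)\ge W/2$.

The mean of $F(x)$ does not depend on $x$. After centering, its summands are bounded by $2b$, its variance is at most $19W$, and its expected maximum is at most $2W$. Applying (F5) to the rows of the key gives $F(X)\ge W/4$, except with probability $e^{-cW/b}$.

**Overwriting.** Condition on such a key. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E_S\exp\Big(-t\sum_{i\in S}w_{i,X_i}\Big)\le e^{-\theta tF(X)}.$$

So the surviving tokens score at least $\theta W/8$, except with probability $e^{-\theta tW/8}$.

The overwritten part is a text in $\Omega_*$ that is independent of the key. By (2), its score is below $-\theta W/16$ with probability at most

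$$\exp(-u\theta W/16+8u^2W)=e^{-\theta^2W/8192}.$$

Outside these three events, $w(Y)\ge\theta W/16$, and therefore

$$uw(Y)-v(uw)\ge u\theta W/16-8u^2W=\theta^2W/8192.$$

Since $W\ge A/8$, the lemma follows. □

### D.3 Proof of Theorem C.4

*Proof.* **Type II error.** By (1), $\Lambda(y)$ is the supremum of $w(y)-v(w)$ over all tier 1-tables. It therefore dominates the score in Lemma D.3 for every index $m$, so the detector does not need $m$. The achievability argument of Appendix D.2, together with (12), bounds the error by

$$\beta_0+3e^{-L/\ln q}\le2\beta+5e^{-L/\ln q}.$$

**Type I error.** Fix $y$, and write the $\ell$-th term of (1) as $\Lambda_\ell=\phi_\ell(N_\ell(y))$. The function $\phi_\ell$ vanishes on $(-\infty,0]$. On $[0,\infty)$ it increases strictly and continuously to infinity.

Fix nonnegative integers $m_1,\dots,m_J$ with sum $|m|$. Let $\lambda_\ell$ be the optimizer in (1) at the nonnegative argument where $\phi_\ell=m_\ell$. In particular $\lambda_\ell=0$ when $m_\ell=0$. These deterministic weights define a tier table $w$.

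If $\Lambda_\ell\ge m_\ell$ for every $\ell$, then $w(y)-v(w)\ge|m|$. By (2), this has probability at most $e^{-|m|}$. If $\Lambda(y)\ge2L$, the integers $m_\ell=\lfloor\Lambda_\ell\rfloor$ satisfy $|m|\ge2L-J$. Hence

$$\mathbb P(\Lambda(y)\ge2L)\le\sum_{|m|\ge2L-J}e^{-|m|}\le e^{-L+J/2}(1-e^{-1/2})^{-J}\le e^{3J/2-L}.\qquad\square$$

### D.4 Proof of Theorem C.5

*Proof.* Write $d=\dim(U)$. If $|U|=1$, both quantities vanish. Otherwise $d\ge\ln2$.

**Lower bound.** Let $T$ attain the maximum defining $d$, so that $|T|\le2d$. For $i\in T$, let $w_{ia}=G_{ia}-G'_{ia}$ be differences of independent standard Gumbel variables. Let the other rows be zero.

Choose the tokens on $T$ one position at a time. At position $i$, let $n_a$ count the elements of $U_T$ that extend the current choices by $a$. Pick the token that maximizes $\ln n_a+G_{ia}$. The Gumbel identity

$$\mathbb E\max_a(\ln n_a+G_{ia})=\ln\sum_an_a+\mathbb EG'_{ia}$$

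shows that the accumulated score plus the logarithm of the number of extensions is a martingale. Hence $W(U,w)\ge\ln|U_T|=d$.

For $t\le1/2$ we have $v(tw)\le Ct^2|T|$. So $A_0(U)\ge td-2Ct^2d\ge cd$ for a small constant $t$.

**Upper bound.** Fix a 0-table $w$, and write $v=v(w)$.

*Nonnegative scores.* Every $T$ satisfies $|U_T|\le e^d2^{|T|}$. Let $\xi_{ia}\ge0$ be independent, with laws depending only on $i$. Expanding $\prod_i\big(1+(e^{\xi_{i,x_i}}-1)\big)$ gives

$$\mathbb E\max_xe^{\xi(x)}\le\sum_T|U_T|\prod_{i\in T}\mathbb E(e^{\xi_{ia}}-1)\le\exp\Big(d+2\sum_i\mathbb E(e^{\xi_{ia}}-1)\Big).$$

Put $Y_{ia}=|w_{ia}|\mathbb 1(|w_{ia}|\le1)$ and $R^2=\max_x\sum_iY_{i,x_i}^2$. Both $\xi=|w|\mathbb 1(|w|>1)$ and $\xi=Y^2$ satisfy $e^\xi-1\le4(\cosh w-1)$ entrywise. So, by Jensen's inequality, the entries of magnitude above 1 contribute at most $d+8v$ to $W(U,w)$. Likewise $\mathbb ER^2\le d+8v$.

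*Small entries.* Let $M(r)$ be the packing number in (F3) for the coefficients $Y_{ia}$. It equals 1 for $r>2R$. Fix $r>0$ and $h\ge1$. Given $Y$, let $\Xi$ contain each pair $(i,a)$ independently with probability $1-\exp(-4hY_{ia}^2/r^2)$.

Two texts at distance at least $r$ have the same trace on $\Xi$ with probability at most $e^{-4h}$. If $M(r)\ge e^h$, take $\lceil e^h\rceil$ such texts. A union bound over at most $e^{2h}$ pairs shows that $U$ has at least $e^h$ traces on $\Xi$, with conditional probability at least $1/2$.

Unconditionally, the pairs enter $\Xi$ independently, with probabilities $p_i$ that satisfy $\sum_ip_i\le8hv/r^2$. A set of pairs shattered by $U$ is contained in a text of $U$. So it is an element of some $U_T$, and shattering forces $|U_T|\ge2^{|T|}$. For such $T$ we have $|U_T|\le e^d$ and $|T|\le2d$.

Put $z=1+16v/r^2$. By (F4), the expected number of traces is at most

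$$e^d\sum_{|T|\le2d}\ \prod_{i\in T}p_i\le e^dz^{2d}\prod_i(1+p_i/z)\le e^dz^{2d}e^{h/2}.$$

Comparing the two estimates gives $\mathbb P(\ln M(r)\ge h)\le2e^dz^{2d}e^{-h/2}$. Integrating in $h$,

$$\mathbb E\ln M(r)\le Cd\,\big(1+\ln(1+16v/r^2)\big).$$

Split the integral in (F3) at $R_0=\sqrt{d+v}$. By Jensen's inequality and Cauchy–Schwarz, the small entries contribute at most

$$C\int_0^{R_0}\sqrt{\mathbb E\ln M(r)}\,dr+C\sqrt{\mathbb ER^2\cdot\mathbb E\ln M(R_0)}\le C'R_0\sqrt d.$$

We have shown that $W(U,w)\le C_3(d+v(w))$ for every 0-table, with an absolute constant $C_3\ge1$. Apply this to $w/C_3$ and use (2). This gives $W(U,w)-v(w)\le C_3^2\,d$. □
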